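# Random embeddings with correlated directions: A Wielandt inequality for convex cones

Claude

*Autonomous unpublished manuscript*

## Abstract

A random embedding solves an optimization problem when a random subspace meets a cone of good directions. We ask how much the probability of this event can change when the subspace is drawn with a non-isotropic covariance, or equivalently when the cone undergoes a linear map. We measure a convex cone by the angle of the circular cone that has the same probability of being met, and prove that a linear map multiplies the tangent of this angle by at most its condition number. The bound is exact for all ambient and embedding dimensions, and equality forces the cone to be circular. It extends to the statistical dimension, the Gaussian width and every other monotone rotation-invariant valuation. When all the singular values of the map are known, we also determine the range of the statistical dimension to within one unit. The extremal cones are then elliptical.

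# Chapter 1. Introduction

Random embeddings replace a high-dimensional problem by its restriction to a random affine subspace. Makhlouf [12] studied them for objectives that vary slowly in some directions. The ball of approximate minimizers then becomes an ellipsoid, and its tangent cone becomes a linear image of a circular cone. The random subspace, however, remains isotropic.

A user who suspects such a structure would want to favor some directions when sampling. We investigate how much can be gained in this way, and how much can be lost if the guess is wrong.

## 1.1 Problem definition

Let $f^*$ be the minimum of $f$ over $\mathcal X\subseteq\mathbb R^D$, and let $G_\varepsilon:=\{x\in\mathcal X: f(x)\le f^*+\varepsilon\}$. Given $p\notin G_\varepsilon$, a positive definite matrix $\Sigma$ and a standard Gaussian matrix $A\in\mathbb R^{D\times d}$ with $1\le d\le D-1$, consider

$$\min_{y\in\mathbb R^d} f(\Sigma^{1/2}Ay+p)\quad\text{s.t.}\quad \Sigma^{1/2}Ay+p\in\mathcal X. \tag{RP$_\Sigma$}$$

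Let $C$ be the cone generated by $G_\varepsilon-p$. The reduced problem contains an $\varepsilon$-minimizer exactly when $\operatorname{range}(A)$ shares a ray with $\Sigma^{-1/2}C$. This leads to the following question.

> If we know only the probability that a uniform random subspace meets a convex cone $C$, and the condition number of a matrix $T$, what can be said about the probability that it meets $TC$?

## 1.2 State of the art

Conic integral geometry was brought to random embeddings by Cartis, Massart and Otemissov [6]. The known results on linear images of general cones concern averages rather than probabilities. With $\kappa:=\|T\|\|T^{-1}\|$, the Gaussian width changes by a factor of at most $\kappa$; see [2] and [12, Theorem 2.4.2]. For the statistical dimension $\delta$, Amelunxen, Lotz and Walvin [4, Theorem A and Corollary 1.2] give

$$\delta(TC)\le\min\{\kappa^2\delta(C),\ \kappa^{-2}\delta(C)+(1-\kappa^{-2})D\}. \tag{1.1}$$

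They also give variants that use the position of $C$ relative to $T$, or random projections of $T$.

For $D=2$, the answer is the generalized Wielandt inequality [5, 9]: a linear map multiplies the tangent of half the angle between two vectors by at most $\kappa$. In higher dimensions, circular cones were recently shown to be extremal in comparisons between different functionals of one fixed cone [8, 11]. To our knowledge, the sharp effect of a linear map was not known for any of these functionals, including the solid angle.

## 1.3 Contributions

- Theorem 3.2.1 answers the question exactly, with the equality cases.
- Theorem 3.2.2 extends the answer to all monotone invariant valuations. This gives the optimal form of (1.1) and of the width bound.
- Theorem 3.2.3 uses the whole spectrum of $T$ and is optimal to within one dimension for every $T$.

The main step is Proposition 3.2.1: the gradient of the intersection probability with respect to $T$ has at most one negative eigenvalue. Only Theorem 3.2.2 depends on the recent inequalities of [11].

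# Chapter 2. Theoretical background

Throughout, $D\ge2$ and a *cone* is a closed convex cone. We call it *nonlinear* if it is not a linear subspace. We write $\Pi_C$ for the projection onto $C$, $C^\circ$ for the polar cone, and $g\sim\mathcal N(0,I_D)$.

## 2.1 Conic integral geometry

Let $L:=\operatorname{range}(A)$, which is a uniform $d$-dimensional subspace. Let $H_d(C)$ be the set of $d$-dimensional subspaces sharing a ray with $C$, and put $P_d(C):=\mathbb P[L\in H_d(C)]$. For nonlinear $C$, the Crofton formula reads

$$P_d(C)=2\big(v_{D-d+1}(C)+v_{D-d+3}(C)+\cdots\big), \tag{2.1}$$

where the $v_k$ are the conic intrinsic volumes. We use the following standard facts [3, 13].

- The $v_k$ are continuous on the compact space of cones, with the Hausdorff distance between intersections with the unit ball.
- $v_k(C\times\mathbb R\times\{0\})=v_{k-1}(C)$.
- $\delta(C):=\mathbb E\|\Pi_Cg\|^2=\sum_k kv_k(C)$ and $\delta(C)+\delta(C^\circ)=D$.
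- $\mathbb E\|\Pi_Cg\|=\sum_kv_k(C)\,\mathbb E\chi_k$. This is the Gaussian width of the intersection of $C$ with the unit ball.

For a unit vector $u$, let $\operatorname{Circ}(u,\alpha):=\{x:\langle x,u\rangle\ge\|x\|\cos\alpha\}$. Since $\|\Pi_Lu\|^2$ has a beta distribution,

$$F_d(\alpha):=P_d(\operatorname{Circ}(u,\alpha))=\mathbb P[\|\Pi_Lu\|\ge\cos\alpha]=c_d\int_0^\alpha\sin^{D-d-1}\theta\,\cos^{d-1}\theta\,d\theta, \tag{2.2}$$

where $c_d$ is fixed by $F_d(\pi/2)=1$.

## 2.2 Smooth cones

A cone is *smooth* if it is generated by a convex body with $C^\infty$ boundary and positive curvature, lying in an affine hyperplane that misses the origin.

Every nonlinear cone $C$ is a limit of smooth cones. Indeed, choose a unit vector $e$ such that $\langle e,\cdot\rangle$ is nonnegative and not identically zero on $C$. As $\alpha\uparrow\pi/2$, the cones $C\cap\operatorname{Circ}(e,\alpha)$ converge to $C$. Their bases are compact and can be approximated by smooth bodies.

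The boundary of a smooth cone $K\subset\mathbb R^{m+2}$ meets the unit sphere in a closed $m$-dimensional hypersurface $Z$. We denote its position vector by $x$ and its outer unit normal in the sphere by $\nu$. The shape operator $S=d\nu$ has eigenvalues $k_1,\dots,k_m>0$, whose elementary symmetric functions are denoted by $\sigma_j$. Up to normalization, the probabilities $P_j(K)$ are the spherical quermassintegrals.

**Theorem 2.2.1** (First variation; see [15] and [11, (2.16)]) Let $m\ge2$ and $0\le j\le m$. If $Z$ moves with normal speed $\eta$, then $\frac{d}{dt}P_{j+1}(K)=c\int_Z\eta\,\sigma_j$, where $c>0$ depends only on $m$ and $j$.

**Theorem 2.2.2** (Alexandrov; see [14]) Let $Q(X,Y)$ be the mixed discriminant of two symmetric $m\times m$ matrices $X,Y$ and $m-2$ fixed positive definite matrices. Then $Q(X,I)^2\ge Q(X,X)\,Q(I,I)$.

**Theorem 2.2.3** (Luo, Wei and Zhou [11, Theorem 1.1]) For a smooth cone $K\subset\mathbb R^D$, the angle $F_d^{-1}(P_d(K))$ is nondecreasing in $d$.

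The last theorem is stated in [11] for $D\ge4$. For $D=3$, it is the isoperimetric inequality on the sphere. By continuity, it holds for all nonlinear cones.

# Chapter 3. Linear images of convex cones

## 3.1 Definition and motivation

A single probability is easier to compare across cones once it is expressed as an angle.

**Definition 3.1.1** The *$d$-aperture* of a nonlinear cone $C$ is $\alpha_d(C):=F_d^{-1}(P_d(C))\in[0,\pi/2]$.

**Example 3.1.1** If $T$ fixes $u$ and multiplies $u^\perp$ by $\kappa$, then it maps $\operatorname{Circ}(u,\alpha)$ onto $\operatorname{Circ}(u,\tau(\alpha))$, where

$$\tau(\alpha):=\arctan(\kappa\tan\alpha).$$

We will show that no convex cone grows faster than this. Convexity is essential.

**Example 3.1.2** Let $D=4$, $d=1$ and $T=\operatorname{diag}(1,1,\kappa,\kappa)$. The nonconvex set $\{x_3^2+x_4^2\le x_1^2+x_2^2\}$ contains a random line with probability $1/2$. Its image under $T$ fails to contain the line with probability $1/(1+\kappa^2)$. For a circular cone with $P_1=1/2$, the failure probability in Example 3.1.1 is of order $1/\kappa$.

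## 3.2 Sharp bounds

### 3.2.1 Bound on the intersection probability

**Theorem 3.2.1** Let $C\subset\mathbb R^D$ be a nonlinear cone, let $T$ be invertible with condition number $\kappa$, and let $1\le d\le D-1$. Then

$$\frac1\kappa\tan\alpha_d(C)\le\tan\alpha_d(TC)\le\kappa\tan\alpha_d(C). \tag{3.1}$$

Suppose that $\kappa>1$ and $0<P_d(C)<1$. Then equality holds on the right if and only if $C$ is circular, with some axis $u$, and $T^\top T$ is a multiple of $uu^\top+\kappa^2(I-uu^\top)$.

To prove the theorem, we need two lemmas and a proposition concerning the traceless symmetric matrix

$$M_d(C):=\mathbb E\big[\mathbf 1_{H_d(C)}(L)\,(dI-D\,\Pi_L)\big].$$

**Lemma 3.2.1** For symmetric $B$, the function $t\mapsto P_d(e^{tB}C)$ is smooth, with derivative $\operatorname{tr}(BM_d(e^{tB}C))$. Moreover, $M_d$ is continuous on the set of nonlinear cones.

*Proof.* Using the density of $e^{-tB}A$, we have

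$$P_d(e^{tB}C)=(2\pi)^{-Dd/2}\int\mathbf 1_{H_d(C)}(\operatorname{range}X)\exp\Big(td\operatorname{tr}B-\tfrac12\|e^{tB}X\|_F^2\Big)\,dX.$$

This function is smooth, and its second derivative on $[-1,1]$ is bounded independently of $C$. Its derivative at $0$ is

$$\mathbb E\big[\mathbf 1_{H_d(C)}(L)\operatorname{tr}\big(B(dI-AA^\top)\big)\big].$$

The matrix $\mathbb E[AA^\top\mid L]$ vanishes on $L^\perp$ and is invariant under the orthogonal group of $L$. Its trace is $Dd$, because $\|A\|_F$ is independent of $L$. Hence it equals $D\,\Pi_L$. This gives the formula at $t=0$, and we obtain it for other $t$ by replacing $C$ with $e^{tB}C$.

If $C_j\to C$ and all these cones are nonlinear, then $P_d(e^{tB}C_j)\to P_d(e^{tB}C)$ for each $t$, by (2.1). The uniform bound on second derivatives implies that the derivatives at $0$ converge. Since $B$ is arbitrary, $M_d(C_j)\to M_d(C)$. □

The next lemma rests on a spectral gap. Its proof combines a Bochner identity with Alexandrov's inequality, an idea we take from Shenfeld and van Handel [14]. For $r=0$, the gap is Lichnerowicz's estimate. Related estimates for $r=1$ appear in [1].

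**Lemma 3.2.2** Let $K\subset\mathbb R^{m+2}$ be a smooth cone and let $0\le r\le m-2$. The quadratic form

$$u\longmapsto\int_Z\langle x,u\rangle\langle\nu,u\rangle\,\sigma_{r+1}$$

is nonnegative on some hyperplane of $\mathbb R^{m+2}$.

*Proof.* In an orthonormal frame on $Z$, use the generalized Kronecker symbol to define

$$E^{ab}_{a'b'}:=\frac1{r!}\sum\delta^{abc_1\dots c_r}_{a'b'c_1'\dots c_r'}S_{c_1c_1'}\cdots S_{c_rc_r'},\qquad Q(X,Y):=\sum E^{ab}_{a'b'}X_{aa'}Y_{bb'}.$$

The form $Q$ is a positive multiple of the mixed discriminant of $X$, $Y$, $r$ copies of $S$ and $m-2-r$ copies of $I$. The tensor $E$ is antisymmetric in $(a,b)$. By the Codazzi equation, $\nabla_aS_{cc'}$ is symmetric in $(a,c)$, so $\sum_a\nabla_aE^{ab}_{a'b'}=0$.

In a principal frame, for $a\neq b$,

$$E^{ab}_{a'b'}=q_{ab}(\delta_{aa'}\delta_{bb'}-\delta_{ab'}\delta_{ba'}),$$

where $q_{ab}>0$ is the $r$th elementary symmetric function of the curvatures other than $k_a$ and $k_b$. Therefore $Q(X,I)=\operatorname{tr}(WX)$, where $W$ is divergence-free with eigenvalues $\sum_{b\ne a}q_{ab}>0$. Counting monomials gives

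$$Q(S,I)=(m-1-r)(r+1)\,\sigma_{r+1}. \tag{3.2}$$

Put $\rho:=Q(I,I)>0$. For a smooth function $\varphi$ on $Z$, put

$$\mathcal E(\varphi):=\int_Z\langle W\nabla\varphi,\nabla\varphi\rangle=\int_Z\sum_{a\ne b}q_{ab}\varphi_a^2=-\int_Z\varphi\,Q(\nabla^2\varphi,I).$$

By the Ricci identity and the Gauss equation, in a principal frame,

$$\nabla_a\nabla_b\varphi_{b'}-\nabla_b\nabla_a\varphi_{b'}=(1+k_ak_b)(\varphi_b\delta_{ab'}-\varphi_a\delta_{bb'}).$$

Integrating by parts and using the antisymmetry of $E$, we obtain

$$\begin{aligned}\int_ZQ(\nabla^2\varphi,\nabla^2\varphi)&=-\frac12\int_Z\sum E^{ab}_{a'b'}\,\varphi_{a'}\,(\nabla_a\nabla_b\varphi_{b'}-\nabla_b\nabla_a\varphi_{b'})\\&=\int_Z\sum_{a\ne b}q_{ab}(1+k_ak_b)\varphi_a^2\ \ge\ \mathcal E(\varphi).\end{aligned}$$

The operator $\varphi\mapsto-\rho^{-1}\operatorname{div}(W\nabla\varphi)$ is elliptic and self-adjoint for the weight $\rho$. Its kernel consists of the constants, since $Z$ is connected. If $\varphi$ is an eigenfunction with eigenvalue $\lambda>0$, then Theorem 2.2.2 yields

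$$\lambda\,\mathcal E(\varphi)=\lambda^2\int_Z\rho\varphi^2=\int_Z\frac{Q(\nabla^2\varphi,I)^2}{\rho}\ge\int_ZQ(\nabla^2\varphi,\nabla^2\varphi)\ge\mathcal E(\varphi).$$

Thus $\lambda\ge1$. By the spectral theorem, $\mathcal E(\varphi)\ge\int_Z\rho\varphi^2$ whenever $\int_Z\rho\varphi=0$.

Finally, let $u$ be orthogonal to $\int_Z\rho x$, and take $\varphi=\langle x,u\rangle$. Then $\nabla^2\varphi=-\varphi I-\langle\nu,u\rangle S$, so

$$0\le\mathcal E(\varphi)-\int_Z\rho\varphi^2=\int_Z\langle x,u\rangle\langle\nu,u\rangle\,Q(S,I).$$

We conclude with (3.2). □

**Proposition 3.2.1** For every nonlinear cone $C\subset\mathbb R^D$ and every $1\le d\le D-1$, the matrix $M_d(C)$ has at most one negative eigenvalue, counted with multiplicity.

*Proof.* We work in $\mathbb R^{D+2}$, which lets us include the cases $d=1$ and $d=D-1$.

First let $K\subset\mathbb R^{D+2}$ be smooth. Under the flow $e^{tuu^\top}$, the hypersurface $Z$ has initial normal speed $\langle x,u\rangle\langle\nu,u\rangle$. Lemma 3.2.1 and Theorem 2.2.1 give

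$$u^\top M_{d+1}(K)\,u=c\int_Z\langle x,u\rangle\langle\nu,u\rangle\,\sigma_d.$$

By Lemma 3.2.2 with $m=D$ and $r=d-1$, the matrix $M_{d+1}(K)$ has at most one negative eigenvalue. This property is closed under limits, so it holds for every nonlinear $K$.

Now take $K=C\times\mathbb R\times\{0\}$. By (2.1),

$$P_{d+1}(e^{t(B\oplus0)}K)=P_d(e^{tB}C)$$

for every symmetric $D\times D$ matrix $B$. Differentiating shows that $M_d(C)$ is a principal submatrix of $M_{d+1}(K)$. The claim follows by interlacing. □

*Proof.* (Theorem 3.2.1) The left inequality is the right one applied to $TC$ and $T^{-1}$. The laws of $L$ and $T^{-1}L$ have the same null sets, so we may assume $0<P_d(C)<1$. The same then holds for every invertible image of $C$. By scaling and polar decomposition, we may also assume $T=e^B$ with $0\preceq B\preceq(\log\kappa)I$.

Let $\alpha:=\alpha_d(C)$. Let $-\mu$ be the smallest eigenvalue of $M:=M_d(C)$, with unit eigenvector $u$. Since $M$ is traceless, Proposition 3.2.1 shows that its positive eigenvalues sum to $\mu$. Hence

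$$\operatorname{tr}(BM)\le\mu\log\kappa. \tag{3.3}$$

We bound $\mu$ by the Neyman–Pearson argument. The sets $H:=H_d(C)$ and $H':=\{\|\Pi_Lu\|\ge\cos\alpha\}$ have the same probability, and

$$(\mathbf 1_{H'}-\mathbf 1_H)(\|\Pi_Lu\|^2-\cos^2\alpha)\ge0.$$

Taking expectations gives

$$\begin{aligned}\mu=\mathbb E[\mathbf 1_H(D\|\Pi_Lu\|^2-d)]&\le\int_0^\alpha(D\cos^2\theta-d)F_d'(\theta)\,d\theta\\&=c_d\sin^{D-d}\alpha\cos^d\alpha=\sin\alpha\cos\alpha\,F_d'(\alpha).\end{aligned} \tag{3.4}$$

Equality requires $H=H'$ up to a null set.

Apply (3.3) and (3.4) to the cone $e^{tB}C$, and write $\alpha(t)$ for its $d$-aperture. By Lemma 3.2.1,

$$\frac d{dt}\log\tan\alpha(t)=\frac{\alpha'(t)}{\sin\alpha(t)\cos\alpha(t)}\le\log\kappa.$$

Integrating over $[0,1]$ proves (3.1).

The stated equality condition is sufficient by Example 3.1.1. Conversely, suppose that equality holds and $\kappa>1$. Since $\alpha'$ is continuous, (3.3) and (3.4) are equalities at $t=0$. With $K:=\operatorname{Circ}(u,\alpha)$, the closed sets $H_d(C)$ and $H_d(K)$ therefore differ by a null set.

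Each of these sets is the closure of its interior. Indeed, $P_d(C)>0$ forces $\dim C+d>D$. A subspace in $H_d(C)$ can thus be perturbed so that it meets the relative interior of $C$ and is transversal to the span of $C$. Such a subspace is interior to $H_d(C)$. The same applies to $K$, and so $H_d(C)=H_d(K)$.

Any $z\notin K\cup(-K)$ lies in a hyperplane that meets the pointed cone $K$ only at $0$. Hence $z$ lies in a $d$-dimensional subspace outside $H_d(K)$, which shows that $C\subseteq K\cup(-K)$. Since $C$ is convex and is not a line, we get $C\subseteq K$, after replacing $u$ by $-u$ if necessary. Thus $C$ is pointed, and exchanging the two cones gives $C=K$.

By symmetry, $M=-\mu uu^\top+\frac{\mu}{D-1}(I-uu^\top)$, and $\mu>0$. Equality in (3.3) then forces $B=(\log\kappa)(I-uu^\top)$. □

### 3.2.2 Bound on monotone valuations

Consider a functional of the form

$$\Psi=b_0+\sum_{d=1}^{D-1}b_dP_d,\qquad b_1,\dots,b_{D-1}\ge0\ \text{ not all zero}. \tag{3.5}$$

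Set $P_0=0$ and $P_D=1$. On nonlinear cones, (2.1) gives $\sum_{k\ge j}v_k=\frac12(P_{D-j}+P_{D-j+1})$ for $1\le j\le D$. Hence every $\sum_k a_kv_k$ with nondecreasing coefficients is either constant on these cones or of the form (3.5).

This includes the statistical dimension and the Gaussian width. By Lotz's classification [10, Theorem 1.1], it includes every monotone rotation-invariant valuation on cones. Define $\alpha_\Psi(C)$ as the angle of the circular cone with the same value of $\Psi$ as $C$.

**Theorem 3.2.2** For every $\Psi$ as in (3.5) and every nonlinear cone $C$, the inequalities (3.1) hold with $\alpha_\Psi$ in place of $\alpha_d$. When $\kappa>1$ and $0<\alpha_\Psi(C)<\pi/2$, the equality cases are the same.

*Proof.* Write $\alpha:=\alpha_\Psi(C)$ and $\alpha_d:=\alpha_d(C)$. If $\alpha\in\{0,\pi/2\}$, then $\alpha_d=\alpha$ whenever $b_d>0$, and Theorem 3.2.1 applies directly.

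Otherwise, put $\Delta_d:=F_d(\alpha_d)-F_d(\alpha)$, so that $\sum_db_d\Delta_d=0$. Substituting $\tan\theta$ as the variable in (2.2) shows that

$$(F_d\circ\tau)'=\kappa^{D-d}\,\omega\,F_d',\qquad\omega(\theta):=(\cos^2\theta+\kappa^2\sin^2\theta)^{-D/2}.$$

Since $\omega$ is nonincreasing, Theorem 3.2.1 gives

$$P_d(TC)-F_d(\tau(\alpha))\le F_d(\tau(\alpha_d))-F_d(\tau(\alpha))\le\kappa^{D-d}\omega(\alpha)\Delta_d. \tag{3.6}$$

By Theorem 2.2.3, there is an index $d_0$ such that $\Delta_d\le0$ for $d\le d_0$ and $\Delta_d\ge0$ for $d>d_0$. Therefore

$$\sum_db_d\kappa^{D-d}\Delta_d=\sum_db_d(\kappa^{D-d}-\kappa^{D-d_0})\Delta_d\le0.$$

Summing (3.6) with weights $b_d$ proves $\alpha_\Psi(TC)\le\tau(\alpha)$. The lower bound follows by using $T^{-1}$.

If $\kappa>1$, then $\omega$ is strictly decreasing. Equality thus requires, for each $d$ with $b_d>0$, both $\alpha_d=\alpha$ and equality in Theorem 3.2.1. □

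### 3.2.3 Bound using all the singular values

The extremal map above stretches $D-1$ directions equally, so other maps should satisfy better bounds. Scale $T$ so that its singular values are $1=\kappa_1\le\dots\le\kappa_D$. Define

$$\phi_\kappa(t):=\frac{\kappa^2t}{1+(\kappa^2-1)t},\qquad\Phi_T(\delta):=\max\Big\{\sum_i\phi_{\kappa_i}(t_i):\ t\in[0,1]^D,\ \sum_it_i=\delta\Big\}.$$

The function $\phi_\kappa$ is concave and multiplies the odds $t/(1-t)$ by $\kappa^2$.

**Theorem 3.2.3** Every cone $C\subseteq\mathbb R^D$ satisfies

$$\delta(TC)\le\Phi_T(\delta(C)).$$

Conversely, for every $T$ and every $\delta\in[0,D]$, there is a cone $C$ with $|\delta(C)-\delta|\le1$ and $|\delta(TC)-\Phi_T(\delta)|\le1$.

Applying the theorem to $T^{-1}$ gives the corresponding lower bound.

*Proof.* By rotation invariance, we may assume $T=\operatorname{diag}(\kappa_i)$. For $s>0$, let

$$h(\kappa,s):=\max_{t\in[0,1]}\big(\phi_\kappa(t)-s^2t\big).$$

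For $s\ge1$, differentiation gives $h(\kappa,s)=(\kappa-s)^2/(\kappa^2-1)$ if $\kappa>s$, and $h(\kappa,s)=0$ otherwise. The identity $\phi_\kappa(1-\phi_\kappa(t))=1-t$ gives, for all $s>0$,

$$h(\kappa,s)=1-s^2+s^2h(\kappa,1/s). \tag{3.7}$$

The cases $\delta(C)\in\{0,D\}$ are trivial. Otherwise, the concave program defining $\Phi_T(\delta(C))$ has a Lagrange multiplier, which is positive because $\Phi_T$ is strictly increasing. It therefore suffices to prove, for every $s>0$, that

$$\delta(TC)\le s^2\delta(C)+\sum_ih(\kappa_i,s). \tag{3.8}$$

Suppose first that $s\ge1$. For every cone $K$,

$$\|\Pi_Kg\|^2=\max_{z\in K}\big(2\langle g,z\rangle-\|z\|^2\big). \tag{3.9}$$

For $K=TC$, the maximum is attained at $x:=\Pi_{TC}\,g$. For $K=C$, we use the point $z=T^{-1}x/s$. With $\beta_i:=\mathbb E[g_ix_i]$, this gives

$$\delta(TC)-s^2\delta(C)\le\sum_i\Big(2(1-s/\kappa_i)\beta_i-(1-\kappa_i^{-2})\,\mathbb E x_i^2\Big).$$

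Projections onto convex sets are monotone, so $x_i$ is nondecreasing in $g_i$ and $\beta_i\ge0$. By the Cauchy–Schwarz inequality, $\mathbb Ex_i^2\ge\beta_i^2$. Maximizing over $\beta_i\ge0$ bounds the $i$th term by $h(\kappa_i,s)$, which proves (3.8).

If $s<1$, apply this case to the cone $(TC)^\circ$ with parameter $1/s$. Since $T(TC)^\circ=C^\circ$, we get

$$D-\delta(C)\le s^{-2}\big(D-\delta(TC)\big)+\sum_ih(\kappa_i,1/s).$$

By (3.7), this is (3.8).

For the converse, take $t\in(0,1)^D$ and consider the elliptical cone

$$C_t:=\Big\{x:\ x_1\ge\Big(\sum_{i\ge2}\frac{1-t_i}{t_i}\,x_i^2\Big)^{1/2}\Big\}.$$

It contains the point $z$ with $z_i=t_ig_i$ for $i\ge2$ and $z_1=(\sum_{i\ge2}t_i(1-t_i)g_i^2)^{1/2}$. Since $z_1$ is independent of $g_1$, inserting $z$ into (3.9) gives $\delta(C_t)\ge\sum_{i\ge2}t_i$. The same bound for $C_t^\circ=-C_{\mathbf 1-t}$ then yields

$$\sum_{i\ge2}t_i\le\delta(C_t)\le1+\sum_{i\ge2}t_i. \tag{3.10}$$

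Sums of this type also describe Gaussian sketches; see [7]. Finally, $TC_t=C_{t'}$ with $t_i'=\phi_{\kappa_i}(t_i)$. Let $t$ tend to a maximizer for $\Phi_T(\delta)$. By (3.10), any subsequential limit of the cones $C_t$ has the required properties. □

## 3.3 Analysis of the bounds

### 3.3.1 Comparison with bound (1.1)

Since $\phi_{\kappa_i}\le\phi_\kappa$, Jensen's inequality gives $\Phi_T(\delta)\le D\,\phi_\kappa(\delta/D)$. We obtain an explicit consequence of Theorem 3.2.3.

**Corollary 3.3.1** If $0<\delta(C)<D$, then

$$\frac1{\kappa^2}\,\frac{\delta(C)}{D-\delta(C)}\le\frac{\delta(TC)}{D-\delta(TC)}\le\kappa^2\,\frac{\delta(C)}{D-\delta(C)}.$$

The two bounds in (1.1) are the tangent lines to the concave curve $\delta\mapsto D\phi_\kappa(\delta/D)$ at its endpoints. The corollary is therefore strictly stronger whenever $\kappa>1$. For $\kappa=2$ and $\delta(C)=D/2$, it replaces the interval $[D/8,7D/8]$ by $[D/5,4D/5]$.

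### 3.3.2 Influence of the spectrum

**Corollary 3.3.2** For every invertible $T$,

$$\sum_i\frac{\kappa_i-1}{\kappa_i+1}-1\ \le\ \max_C\big(\delta(TC)-\delta(C)\big)\ \le\ \sum_i\frac{\kappa_i-1}{\kappa_i+1}.$$

*Proof.* The upper bound is (3.8) with $s=1$. For the lower bound, take $t_i=1/(\kappa_i+1)$, so that $t_i'=\kappa_i/(\kappa_i+1)$, and apply (3.10) to $C_t$ and $C_{t'}$. □

## 3.4 Applications

We return to (RP$_\Sigma$). Suppose that $G_\varepsilon$ is compact and convex. Its success probability is then $\pi_\Sigma=P_d(\Sigma^{-1/2}C)$.

### 3.4.1 Gain and loss from correlated sampling

**Corollary 3.4.1** Write $\pi_I=F_d(\alpha)$, and let $\kappa^2$ be the condition number of $\Sigma$. Then

$$F_d\big(\arctan(\kappa^{-1}\tan\alpha)\big)\le\pi_\Sigma\le F_d\big(\arctan(\kappa\tan\alpha)\big).$$

For $0<\pi_I<1$, both bounds are attained with $f(x)=\|x-x^*\|$ and suitable $\Sigma$.

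*Proof.* Apply Theorem 3.2.1 with $T=\Sigma^{-1/2}$. For this objective, $C$ is circular, so Example 3.1.1 and its inverse give equality. □

For a nonconvex $G_\varepsilon$, the lower bound remains valid if $F_d(\alpha)$ is the isotropic probability of meeting any compact convex subset of $G_\varepsilon$, such as the ellipsoid of [12].

### 3.4.2 Guessing the subspace of variation

The success probability passes from near zero to near one in a window of width $O(\sqrt D)$ around $d^*_\Sigma:=D-\delta(\Sigma^{-1/2}C)$; see [3]. Suppose we guess that $f$ varies mainly along a subspace $\mathcal T$ of dimension $1\le d_a<D$. We then sample with $\Sigma=\gamma^2\Pi_{\mathcal T}+\Pi_{\mathcal T^\perp}$ for some $\gamma\ge1$. Corollary 3.3.2, applied to $\Sigma^{-1/2}$ and to $\Sigma^{1/2}$, gives

$$-(D-d_a)\,\frac{\gamma-1}{\gamma+1}\ \le\ d^*_\Sigma-d^*_I\ \le\ d_a\,\frac{\gamma-1}{\gamma+1}.$$

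Each bound is attained to within one by an elliptical cone. Thus a wrong guess costs fewer than $d_a$ embedding dimensions, however large $\gamma$ is, while a good guess can save a fixed fraction of $D-d_a$.

# Chapter 4. Conclusion

We determined exactly how much a linear map of given condition number can change the probability that a random subspace meets a convex cone. Circular cones are the only extremal cones, and the same holds for the statistical dimension and the Gaussian width. For random embeddings, this gives the exact limits of what correlated sampling can gain or lose on convex targets.

With the whole spectrum prescribed, we located the extreme values of the statistical dimension to within one unit, and elliptical cones attain them to that accuracy. The corresponding problem for the probabilities $P_d$ remains open.
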